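\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{accents,url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bdisj}{\mathbf{Disjoint}}
\newcommand{\bStr}{\mathbf{Strassen}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\EPR}{\mathrm{EPR}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\geqdeg}{\trianglerighteq}
\newcommand{\brank}{\underline{R}}
\newcommand{\asymprank}{\underaccent{\tilde}{R}}

\title{Asymptotic Hypergraph Rank Below Border Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When copies of a tensor are placed on the edges of larger and larger hypergraphs, the growth rate of the rank defines an asymptotic rank. Strassen's asymptotic rank is one example, and the largest example comes from hypergraphs with disjoint edges. Border rank is an upper bound on all of them.

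We show that this bound can be improved by a power of the dimension. All of these asymptotic ranks are $O(d^{1.73})$ for every complex $d\times d\times d$ tensor, whereas almost all such tensors have border rank at least $d^2/3$. The main tool is a cancellation law that holds on every hypergraph: if the direct sum of $m$ copies of a nonzero tensor has border rank $r$, then its asymptotic ranks are $O(r/m)$, with a constant depending only on the order of the tensor.

We also ask how far the improvement can go. For $s\times d\times d$ tensors with $d$ large enough in terms of $s$, we prove the linear bound $120d$. For $d\times d\times d$ tensors, we prove that the bound $d^{1+o(1)}$ for disjoint edges is equivalent to the extended form of Strassen's asymptotic rank conjecture.
\end{abstract}

\section*{Introduction}

Two lines of research meet in this work. Both concern the growth rate of the rank of
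$$t\otimes t\otimes\cdots\otimes t .$$
In the first, no tensor factors are merged. Christandl, Jensen and Zuiddam found that rank is not multiplicative under this product and that the growth rate is at most the border rank of $t$ \cite{CJZ}. Christandl, Gesmundo and Jensen then gave a tensor of border rank $5$ whose growth rate lies between $4.5$ and $4.75$ \cite{CGJ}. Further instances of strict submultiplicativity appear in \cite{BBGOV}. In the second line, corresponding factors are merged and the growth rate is Strassen's asymptotic rank. Here the savings are far larger. Every $d\times d\times d$ tensor has asymptotic rank at most $d^{2\omega/3}$ \cite{Str88}, where the matrix multiplication exponent satisfies $\omega\leq 9/4$ \cite{OpenAI,ABZ}. The extended asymptotic rank conjecture predicts the bound $d$ (see \cite{KM}).

Christandl recognised the two growth rates as members of one family \cite{Chr}. Each sequence $\bH$ of hypergraphs has an $\bH$-rank $\asymprank_{\bH}$. The first growth rate is $\asymprank_{\bdisj}$, and it is the largest in the family. The general bounds recorded for it in \cite{Chr} are border rank from above and generalised flattenings from below. For a general $d\times d\times d$ tensor the former is quadratic in $d$, while the latter are at most linear \cite{EGOW}. Christandl points to the search for better upper bounds. He also asks what remains of the laser method on other hypergraphs, since that method cancels a common Kronecker factor \cite[Open problem 4]{Chr}.

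We show that a unit tensor can be cancelled from a degeneration on every hypergraph, at the price of a constant factor. For a tensor $t$ of order $k$,
$$\GHZ_r\geqdeg t\boxtimes\GHZ_m\quad\Longrightarrow\quad \asymprank_{\bH}(t)\leq 2^k\ee\left(\frac rm+1\right).$$
From this we deduce that $\asymprank_{\bH}(t)=O(d^{1.73})$ for all $\bH$ and all complex $d\times d\times d$ tensors. We know of no earlier family of $3$-tensors for which the ratio of border rank to $\asymprank_{\bdisj}$ was shown to be unbounded. We then compare with the flattening bound. It is tight up to an absolute constant for general $s\times d\times d$ tensors once $d$ is large enough in terms of $s$. For $d\times d\times d$ tensors it gives the right worst-case exponent if and only if the extended asymptotic rank conjecture holds. That conjecture can therefore be stated without merging any tensor factors.

The cancellation law comes from taking the multilinear part of a power of a polynomial and applying Ryser's formula for the permanent \cite{Ryser}. To use it we need cheap direct sums of copies of one tensor, in the spirit of Uhlig's mass production of Boolean functions \cite{Uhlig}. We obtain them from known ways of writing a product of two identity matrices as a sum of terms of low rank across crossing cuts. Such decompositions arise in Hurwitz's problem on sums of squares, where Hrube\v{s} obtained a saving by a power \cite{Hrubes}. The sharp form that we need is stated by Zhu, Ren and Liu \cite{ZRL}, who also describe its earlier sources.

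The section Tensors and Hypergraphs fixes notation and collects the results that we cite. The section Cancellation proves the cancellation law, and the section Crossings supplies the direct sums. The section Asymptotic Hypergraph Rank combines the two. Open questions are in the Conclusion.

\section*{Tensors and Hypergraphs}

We work over $\CC$ and view a $k$-tensor as a multilinear form in $k$ vector arguments. We write $t\geq t'$ if $t'$ arises from $t$ by linear substitutions in each argument, and $t\geqdeg t'$ if $t'$ is a limit of such restrictions. The unit tensor of size $r$ is $\GHZ_r$. The rank $R(t)$ is the least $r$ with $\GHZ_r\geq t$, and the border rank $\brank(t)$ is the least $r$ with $\GHZ_r\geqdeg t$. For $k$-tensors $t,t'$, the product $t\otimes t'$ has order $2k$, while the Kronecker product $t\boxtimes t'$ has order $k$. The direct sum of $m$ copies of $t$ is $t\boxtimes\GHZ_m$. By a dimension count, a general tensor of format $d_1\times\cdots\times d_k$ satisfies
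\begin{equation}\label{eq:generic}
\brank(t)\geq\frac{d_1\cdots d_k}{d_1+\cdots+d_k}.
\end{equation}

Throughout, $\bH=\{H_n\}_{n\in\NN}$ is a sequence of directed $k$-uniform hypergraphs in which $H_n$ has $n$ edges. The tensor $t_{H_n}$ is obtained by putting a copy of $t$ on each edge and merging the factors that meet at a vertex. Following \cite{Chr}, we set
$$\asymprank_{\bH}(t):=\liminf_{n\to\infty}R(t_{H_n})^{1/n}.$$
Pairwise disjoint edges give $t^{\otimes n}$ and the rank $\asymprank_{\bdisj}$. A single edge repeated $n$ times gives $t^{\boxtimes n}$ and Strassen's $\asymprank:=\asymprank_{\bStr}$. In both cases the limit exists by Fekete's lemma. Both ranks are subadditive, as one sees by expanding the $n$th power of a sum.

Merging factors does not increase rank, so $\asymprank_{\bH}\leq\asymprank_{\bdisj}$. We say that $\bH$ \emph{folds} if the vertices of each $H_n$ can be divided into $k$ classes so that the $j$th vertex of every edge lies in the $j$th class. In that case $\asymprank\leq\asymprank_{\bH}$ as well.

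The bound $\asymprank_{\bdisj}\leq\brank$ holds for tensors of any order (\cite{CJZ}, see also \cite[Proposition 6.2]{CGJ}). Applied to $t^{\otimes m}$, it gives
\begin{equation}\label{eq:block}
\asymprank_{\bH}(t)\leq\asymprank_{\bdisj}(t)\leq\brank(t^{\otimes m})^{1/m}\qquad\text{for all }m\geq1.
\end{equation}

Let $\EPR^{12}_a$ be the $3$-tensor consisting of an $a\times a$ identity matrix on factors $1$ and $2$, and similarly for the other pairs. The matrix multiplication tensor is
$$\langle a,b,c\rangle:=\EPR^{12}_a\boxtimes\EPR^{13}_b\boxtimes\EPR^{23}_c .$$
Its rank is symmetric in $a,b,c$. We use Strassen's degeneration \cite{Str87}
\begin{equation}\label{eq:subrank}
\langle D,D,D\rangle\geqdeg\GHZ_{\lceil 3D^2/4\rceil}.
\end{equation}
For positive reals $a,b,c$, the exponent $\omega(a,b,c)$ is the infimum of all $\tau$ with $R(\langle\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil\rangle)=O(n^\tau)$. The following rectangular version of $\omega\leq9/4$ is due to Uzna\'nski. We need it only for the numerical value $1.73$.

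\begin{lemma}[{\cite[Theorem 1.2]{ABZ}}]\label{lem:rect}
If $a\geq b\geq c>0$ and $c(a+b)>ab$, then
$$\omega(a,b,c)\leq\frac{(ab+bc+ca)^2}{4abc}.$$
\end{lemma}

\section*{Cancellation}

A decomposition of a direct sum lets different summands share linear forms. In a disjoint product each copy has its own tensor factors, so such sharing seems to be of no use. The next lemma shows that it can be transferred at a constant cost per copy.

\begin{lemma}\label{lem:transfer}
Let $t_1,\dots,t_m$ be $k$-tensors with $\brank(t_1\oplus\cdots\oplus t_m)\leq r$. Then
$$\brank(t_1\otimes\cdots\otimes t_m)\leq 2^{km}\binom{r+m-1}{m}.$$
The same holds with rank in place of border rank.
\end{lemma}

\begin{proof}
Write $x^j_h$ for the $j$th argument of $t_h$, and put $x^j=(x^j_1,\dots,x^j_m)$. The direct sum is the form
$$f(x^1,\dots,x^k)=\sum_{h=1}^m t_h(x^1_h,\dots,x^k_h).$$
For a polynomial $P$, let $\Pi(P)$ be the part of $P$ that has degree exactly one in each of the $km$ vectors $x^j_h$. This is a tensor of order $km$. A product $\prod_ht_h^{n_h}$ has degree $n_h$ in $x_h^j$, and therefore
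\begin{equation}\label{eq:multilinear}
\Pi(f^m)=m!\;t_1\otimes\cdots\otimes t_m .
\end{equation}

Now let $g=\sum_{i=1}^r\prod_{j=1}^k\ell^j_i(x^j)$ be any form of rank at most $r$ on the same spaces as $f$. Split each linear form as $\ell_i^j(x^j)=\sum_h\ell^j_{i,h}(x^j_h)$. By the multinomial theorem, $g^m$ is a linear combination of the $\binom{r+m-1}{m}$ products
$$\prod_{j=1}^k\prod_{q=1}^m\ell^j_{i_q}(x^j),\qquad 1\leq i_1\leq\cdots\leq i_m\leq r .$$
Fix one of them and fix $j$. The part of $\prod_q\ell^j_{i_q}(x^j)$ that is linear in each of $x_1^j,\dots,x_m^j$ is the permanent of the matrix $\big(\ell^j_{i_q,h}(x^j_h)\big)_{q,h}$. By Ryser's formula it equals
$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\prod_{h=1}^m\Big(\sum_{q\in S}\ell^j_{i_q,h}(x^j_h)\Big).$$
Each of these $2^m$ terms is a product of one linear form in each $x_h^j$. Multiplying over $j$, we obtain
$$R(\Pi(g^m))\leq 2^{km}\binom{r+m-1}{m}.$$
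For rank, take $g=f$ and use \eqref{eq:multilinear}. For border rank, let $g$ tend to $f$ and use that $g\mapsto\Pi(g^m)$ is continuous.
\end{proof}

The saving comes from counting multisets of terms instead of sequences. This divides the count by about $m!$, which is a factor of about $m/\ee$ for each copy.

\begin{theorem}[Construction]\label{th:cancel}
Let $t$ be a $k$-tensor with $\GHZ_r\geqdeg t\boxtimes\GHZ_m$, where $m\geq1$. Then for every $\bH$
$$\asymprank_{\bH}(t)\leq 2^k\ee\left(\frac rm+1\right).$$
\end{theorem}

\begin{proof}
We have $\binom{r+m-1}{m}\leq(r+m)^m/m!\leq\ee^m(r/m+1)^m$. Combine Lemma \ref{lem:transfer} with \eqref{eq:block}.
\end{proof}

The last step of the laser method, as presented in \cite{Chr}, passes from $\GHZ_r$ through an intermediate tensor to $t\boxtimes\GHZ_m$ and concludes that $t$ costs at most $r/m$. Theorem \ref{th:cancel} carries this step to all hypergraphs, with two limitations. The transformations must be degenerations rather than asymptotic restrictions, and a constant factor is lost.

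For a $3$-tensor $t$ we may take $r=R(t\boxtimes\langle D,D,D\rangle)$ and $m=\lceil3D^2/4\rceil$, by \eqref{eq:subrank}. Since $32\ee/3<29$ and $8\ee<22$, we find for every $D\geq1$ that
\begin{equation}\label{eq:mamu}
\asymprank_{\bdisj}(t)\leq\frac{29}{D^2}\,R(t\boxtimes\langle D,D,D\rangle)+22 .
\end{equation}

\section*{Crossings}

We now bound the right hand side of \eqref{eq:mamu} in a way that does not depend on $t$. Consider arrays $X=(X_{ij\alpha\beta})$ with $1\leq i,j\leq s$ and $1\leq\alpha,\beta\leq D$. Let $\rk_1X$ be the rank of $X$ as a matrix with rows $(i,\alpha)$ and columns $(j,\beta)$. Let $\rk_2X$ be its rank with rows $(i,\beta)$ and columns $(j,\alpha)$. For the array
$$\Delta_{ij\alpha\beta}:=\delta_{ij}\delta_{\alpha\beta}$$
both ranks equal $sD$. It can nevertheless be a sum of a few arrays, each of which has one of its two ranks much smaller.

\begin{definition}
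A tensor $C$ of format $s\times D\times N$ is a \emph{core of the first kind} of $X$ if $X_{ij\alpha\beta}=\sum_{u=1}^NC_{i\alpha u}B_{uj\beta}$ for some $B$. A tensor $C$ of format $s\times N\times D$ is a \emph{core of the second kind} if $X_{ij\alpha\beta}=\sum_{u=1}^NC_{iu\beta}B_{uj\alpha}$ for some $B$.
\end{definition}

Such cores exist when $\rk_1X\leq N$ and $\rk_2X\leq N$, respectively. A Kronecker product of cores of the same kind is a core of the Kronecker product of the arrays.

\begin{lemma}\label{lem:core}
Let $\Delta=\sum_wX^w$ be a finite sum, and let $C_w$ be a core of $X^w$ of either kind. Then every tensor $t$ of format $s\times d\times d$ satisfies
\begin{equation}\label{eq:cores}
\asymprank_{\bdisj}(t)\leq\frac{29}{D^2}\sum_wR(C_w\boxtimes\langle D,D,d\rangle)+22 .
\end{equation}
In particular, if $\Delta=X+X'$ with $\rk_1X\leq N$ and $\rk_2X'\leq N$, then
\begin{equation}\label{eq:two}
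\asymprank_{\bdisj}(t)\leq\frac{58}{D^2}\,R(\langle ND,D^2,d\rangle)+22 .
\end{equation}
\end{lemma}

\begin{proof}
Write $t(x,y,z)=\sum_jx_j\,y^TA_jz$ with $d\times d$ matrices $A_j$. To an array $X$ associate the $3$-tensor
$$t[X]:=\sum_{i,j,\alpha,\beta}X_{ij\alpha\beta}\;x_i\;y_\alpha^TA_jz_\beta ,$$
whose arguments are $x\in\CC^s$ and two $D$-tuples $(y_\alpha)$, $(z_\beta)$ of vectors in $\CC^d$. It depends linearly on $X$, and $t[\Delta]=t\boxtimes\langle1,1,D\rangle$. If $C$ is a core of the first kind of $X$, then
$$t[X]=\sum_{i,\alpha,u}C_{i\alpha u}\;x_i\;y_\alpha^Tz'_u\qquad\text{with}\qquad z'_u=\sum_{j,\beta}B_{uj\beta}A_jz_\beta .$$
The matrices $A_j$ now appear only in a linear substitution in the third argument. Hence $C\boxtimes\langle1,1,d\rangle\geq t[X]$. For a core of the second kind the same restriction follows by substituting $y'_u=\sum_{j,\alpha}B_{uj\alpha}A_j^Ty_\alpha$ in the second argument. Since
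$$t\boxtimes\langle D,D,D\rangle=\sum_wt[X^w]\boxtimes\langle D,D,1\rangle ,$$
the bound \eqref{eq:cores} follows from \eqref{eq:mamu}. For \eqref{eq:two}, note that $\langle D,N,1\rangle$ restricts to every tensor of format $s\times D\times N$, and $\langle N,D,1\rangle$ to every tensor of format $s\times N\times D$.
\end{proof}

\begin{example}\label{ex:clifford}
For $D=2^{\lceil s/2\rceil}$ there are $D\times D$ Clifford matrices $\Gamma_1,\dots,\Gamma_s$, which satisfy
$$\delta_{ij}\delta_{\alpha\beta}=\tfrac12(\Gamma_i\Gamma_j)_{\alpha\beta}+\tfrac12(\Gamma_j\Gamma_i)_{\alpha\beta}.$$
The first term has $\rk_1\leq D$ and the second has $\rk_2\leq D$. So \eqref{eq:two} applies with $N=D$.
\end{example}

When $s=d$ we need $D$ to be polynomial in $s$. Let $p(h)$ be the number of partitions of $h$ and let $\gamma=\pi\sqrt{2/3}$. Recall that $p(h)\leq\ee^{\gamma\sqrt h}$ and $\ln p(h)\sim\gamma\sqrt h$ \cite[Chapter 14]{Apostol}. The following lemma is known in essentially this form \cite[Lemma 2.3]{ZRL}, where it is derived from a fermionic construction. For completeness we give a proof using the four-point function of a free boson.

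\begin{lemma}\label{lem:crossing}
Let $h,h'\geq1$, $s=p(h)$, $D=p(h')$ and $L=2(h+h')$. Then $\Delta=X^0+X^1+\cdots+X^L$ with
$$\rk_1X^\ell\leq(L+1)\,\ee^{\gamma\sqrt\ell}\qquad\text{and}\qquad\rk_2X^\ell\leq(L+1)\,\ee^{\gamma\sqrt{L-\ell}} .$$
\end{lemma}

\begin{proof}
Take four families of variables $a_m,b_m,u_m,v_m$ for $1\leq m\leq\max\{h,h'\}$, and set those with larger index to zero. A variable with index $m$ has weight $m$. Let $i$ and $j$ run over the monomials of weight $h$ in $a$ and in $b$. Let $\alpha$ and $\beta$ run over the monomials of weight $h'$ in $u$ and in $v$. Attach the families $a,b,u,v$ to the points $\zeta,1,0,\infty$, where $\zeta\in\CC\setminus\{0,1\}$.

For a family $w$ at a finite nonzero point $z$, and for $q\geq1$, put
$$w^+_q=\sum_m\binom qmz^{q-m}w_m,\qquad w^-_q=\sum_m\binom{-q}{m}z^{-q-m}w_m .$$
Also put $u^+_q=u_q$ and $v^-_q=v_q$. For families $w,w'$ at distinct finite points $z,z'$, define
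$$Q_{ww'}=\sum_{m,n}\frac{(-1)^nK_{mn}}{(z'-z)^{m+n}}\,w_mw'_n,\qquad K_{mn}=\frac{(m+n-1)!}{m!\,n!}.$$
This is symmetric in the two families. For $w\neq v$ define $Q_{wv}=\sum_qw^+_qv_q/q$. We claim that
\begin{equation}\label{eq:factor}
Q_{ww'}=\sum_{q\geq1}\frac1q\,w^+_q\,(w')^-_q\qquad\text{whenever }|z|<|z'|\leq\infty .
\end{equation}
For $z'=\infty$ this is the definition. Otherwise, for $m,n\geq1$, the coefficient of $w_mw'_n$ on either side is the coefficient of $\xi^m\eta^n$ in $-\log\big(1-\frac{z+\xi}{z'+\eta}\big)$. The series converges absolutely.

Let $Q$ be the sum of $Q_{ww'}$ over the six pairs of families. Let $G(\zeta)_{ij\alpha\beta}$ be the coefficient of the monomial $ij\alpha\beta$ in $\ee^Q$. It is a rational function of $\zeta$ with no finite poles other than $0$ and $1$. We examine it at $0$, at $\infty$ and at $1$.

For $0<|\zeta|<1$, equation \eqref{eq:factor} gives
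$$Q=Q_{au}+Q_{bv}+\sum_q\frac1q\,(a_q^++u_q)(b_q^-+v_q).$$
Hence $\ee^Q$ is a linear combination, over all partitions $\lambda$, of the products
$$\Big[\ee^{Q_{au}}\prod_{q\in\lambda}(a^+_q+u_q)\Big]\cdot\Big[\ee^{Q_{bv}}\prod_{q\in\lambda}(b^-_q+v_q)\Big].$$
The second bracket does not depend on $\zeta$. If $\zeta$ is given weight $1$, the first bracket is homogeneous of weight $|\lambda|$. Its coefficient of $i\alpha$ is thus a constant times $\zeta^{|\lambda|-h-h'}$. Therefore
\begin{equation}\label{eq:zero}
G(\zeta)=\zeta^{-h-h'}\sum_{\ell\geq0}Y_\ell\,\zeta^\ell\qquad\text{with}\qquad\rk_1Y_\ell\leq p(\ell).
\end{equation}

For $|\zeta|>1$ the same argument writes $\ee^Q$ as a linear combination of the products
$$\Big[\ee^{Q_{av}}\prod_{q\in\lambda}(a^-_q+v_q)\Big]\cdot\Big[\ee^{Q_{bu}}\prod_{q\in\lambda}(b^+_q+u_q)\Big].$$
Again the second bracket does not depend on $\zeta$. If the weight of $v_m$ is changed to $-m$, the first bracket is homogeneous of weight $-|\lambda|$. Therefore
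\begin{equation}\label{eq:infty}
G(\zeta)=\zeta^{h'-h}\sum_{\ell\geq0}Z_\ell\,\zeta^{-\ell}\qquad\text{with}\qquad\rk_2Z_\ell\leq p(\ell).
\end{equation}

At $\zeta=1$ only $Q_{ab}$ is singular, and a monomial of weight $g$ in $\ee^{Q_{ab}}$ carries the factor $(1-\zeta)^{-g}$. So $G$ has a pole of order at most $2h$. A term of that order takes all of $i$ and $j$ from $\ee^{Q_{ab}}$, and hence all of $\alpha$ and $\beta$ from $\ee^{Q_{uv}}$. This shows that
$$\lim_{\zeta\to1}(1-\zeta)^{2h}G(\zeta)_{ij\alpha\beta}=(-1)^hM_{ij}M'_{\alpha\beta},$$
where $M_{ij}$ is the coefficient of $ij$ in $\exp(a^TKb)$ and $M'_{\alpha\beta}$ is the coefficient of $\alpha\beta$ in $\exp(\sum_qu_qv_q/q)$. The matrix $M'$ is diagonal and invertible. The matrix $K$ is positive definite, because $(m+n-1)!=\int_0^\infty y^{m+n-1}\ee^{-y}\,dy$. Write $K=T^TT$ with $T$ real and invertible. Then
$$\exp(a^TKb)=\sum_\mu\frac{(Ta)^\mu(Tb)^\mu}{\mu!},$$
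where $\mu$ runs over multi-indices. The polynomials $(Ta)^\mu$ form a basis of the polynomial ring in $a$. So $M$ is the Gram matrix of linearly independent real vectors, and it is invertible too.

It follows that $F(\zeta)=\zeta^{h+h'}(1-\zeta)^{2h}G(\zeta)$ is a polynomial $\sum_\ell F_\ell\zeta^\ell$ of degree at most $L$. By \eqref{eq:zero}, $F_\ell$ is a linear combination of $Y_0,\dots,Y_\ell$. By \eqref{eq:infty}, it is also a linear combination of $Z_0,\dots,Z_{L-\ell}$. Hence $F_\ell$ satisfies both rank bounds. Finally, $\sum_\ell F_\ell=F(1)$ has entries $(-1)^hM_{ij}M'_{\alpha\beta}$. Invertible maps on the indices $j$ and $\beta$ turn it into $\Delta$, and they preserve $\rk_1$ and $\rk_2$.
\end{proof}

\section*{Asymptotic Hypergraph Rank}

We begin with unconditional upper bounds for disjoint edges, which then hold for all hypergraphs. After that we relate the best possible exponent to Strassen's setting and comment on lattices.

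\paragraph{Disjoint}
The border rank bound is off by a power of the dimension for almost all tensors with equal local dimensions and order at least three.

\begin{theorem}[Construction]\label{th:main}
There is an absolute constant $c_0$ such that, for every $\bH$, every $d$ and every $t\in\CC^d\otimes\CC^d\otimes\CC^d$,
$$\asymprank_{\bH}(t)\leq\asymprank_{\bdisj}(t)\leq c_0\,d^{1.73}.$$
More generally, for $k\geq3$ every $t\in(\CC^d)^{\otimes k}$ satisfies $\asymprank_{\bH}(t)\leq c_0\,d^{\,k-1.27}$, whereas a general such $t$ has $\brank(t)\geq d^{\,k-1}/k$.
\end{theorem}

\begin{proof}
Let $k=3$. Let $h\geq1$ be minimal with $p(h)\geq d$, so that $\gamma\sqrt h=(1+o(1))\ln d$. Pad the first factor of $t$ with zeros to dimension $s=p(h)$. Apply Lemma \ref{lem:crossing} with $h'=\lceil9h/64\rceil$. Let $X$ be the sum of the $X^\ell$ with $\ell\leq h+h'$, and let $X'$ be the sum of the others. Then $\rk_1X$ and $\rk_2X'$ are at most $N:=\lceil(L+1)^2\ee^{\gamma\sqrt{h+h'}}\rceil$. We have
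$$D=d^{\,3/8+o(1)},\qquad N=d^{\sqrt{73}/8+o(1)},\qquad\frac{3+\sqrt{73}}8<\frac{13}9 .$$
By \eqref{eq:two}, uniformly in $t$,
$$\asymprank_{\bdisj}(t)\leq d^{\,\omega(13/9,\,1,\,3/4)-3/4+o(1)} .$$
Lemma \ref{lem:rect} gives $\omega(13/9,1,3/4)\leq3481/1404$, and
$$\frac{3481}{1404}-\frac34=\frac{607}{351}<1.73 .$$
The finitely many remaining $d$ are covered by $R(t)\leq d^2$ and the choice of $c_0$.

A $k$-tensor is a sum of $d^{\,k-3}$ tensors, each the product of a $3$-tensor with $k-3$ basis vectors. The extra vectors do not affect any ranks, so subadditivity gives the general upper bound. The lower bound is \eqref{eq:generic}.
\end{proof}

A saving by some power of $d$ does not depend on Lemma \ref{lem:rect}. Coppersmith's theorem gives $\omega(1,1,2\theta)=2$ for some $\theta>0$ \cite{Coppersmith}, and hence $\omega(a,1,2\theta)=a+1$ for $a\geq1$. With $h'=\lceil\theta^2h\rceil$ the proof then yields the exponent $1+\sqrt{1+\theta^2}-\theta<2$.

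The simplest obstruction is the ordinary flattening. If some flattening of $t$ has rank $d$, then $\asymprank_{\bdisj}(t)\geq d$. When one local dimension is small, this is the truth up to a constant.

\begin{theorem}[Construction]\label{th:thin}
For every $s$ there is $d_0$ such that, for $d\geq d_0$, every $\bH$ and every $t\in\CC^s\otimes\CC^d\otimes\CC^d$,
$$\asymprank_{\bH}(t)\leq\asymprank_{\bdisj}(t)\leq120\,d .$$
A general such $t$ has $\asymprank_{\bdisj}(t)\geq d$ and $\brank(t)\geq sd/3$.
\end{theorem}

\begin{proof}
We first show that $R(\langle a,a,d\rangle)\leq(2+o(1))\,ad$ for fixed $a$ and $d\to\infty$. Let $W_q$ be the space of polynomials of degree at most $q$ in $a^2$ variables $\xi_{uv}$, and write $\partial_{uv}=\partial/\partial\xi_{uv}$. Choose $q$ minimal with $\dim W_q\geq d$. Then $\dim W_{q+1}=(1+o(1))d$. Regard the rows of an $a\times d$ matrix as elements $f_1,\dots,f_a$ of $W_q$. Encode an $a\times a$ matrix $M$ as the linear form $\ell_M=\sum_{u,v}M_{uv}\xi_{uv}$. By the Leibniz rule, row $u$ of the matrix product is
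$$\sum_vM_{uv}f_v=\sum_v\partial_{uv}(\ell_Mf_v)-\ell_M\sum_v\partial_{uv}f_v .$$
All rows together require $2a$ products of $\ell_M$ with an element of $W_q$, and otherwise only linear operations. Each product has rank at most $\dim W_{q+1}$, by evaluation and interpolation. This proves the claim.

Now use \eqref{eq:two} with Example \ref{ex:clifford}, and the claim with $a=D^2$. We obtain $\asymprank_{\bdisj}(t)\leq(116+o(1))\,d$, where the $o(1)$ depends only on $s$ and $d$. The lower bounds follow from a flattening and from \eqref{eq:generic}, for $d\geq s$.
\end{proof}

\paragraph{Strassen}
From here on $k=3$. Let $\sigma_{\bH}$ be the infimum of all $\tau$ such that $\asymprank_{\bH}(t)=O(d^\tau)$, uniformly over $d$ and $t\in\CC^d\otimes\CC^d\otimes\CC^d$. Write $\sigma:=\sigma_{\bStr}$. Flattenings show that $\sigma\geq1$. Since $\asymprank(t^{\boxtimes n})=\asymprank(t)^n$, the bound $\asymprank(t)\leq d^\sigma$ holds without a constant. The extended asymptotic rank conjecture is therefore the statement $\sigma=1$.

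In Theorem \ref{th:main} we bounded each core by a matrix multiplication tensor. We can instead arrange for the cores to be long Kronecker products of fixed tensors. For such products the asymptotic rank controls the rank.

\begin{lemma}\label{lem:uniform}
Let $\mathcal S$ be a finite set of $3$-tensors. Every Kronecker product $S$ of $n$ members of $\mathcal S$ satisfies $R(S)\leq2^{o(n)}\asymprank(S)$, where the $o(n)$ depends only on $\mathcal S$.
\end{lemma}

\begin{proof}
We may assume that all members are nonzero. Let $\rho$ be their largest rank. Fix $J\in\NN$ and put $q=\lceil n/J\rceil$. Divide the multiplicity of each member in $S$ by $q$, with remainder. This writes $S$ as $U^{\boxtimes q}\boxtimes S'$, where $U$ has at most $J$ factors and $S'$ has at most $q|\mathcal S|$ factors. There are only finitely many possible $U$. So for large $n$
$$R(U^{\boxtimes q})\leq2^q\asymprank(U)^q=2^q\asymprank(U^{\boxtimes q})\leq2^q\asymprank(S),$$
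where the last step uses $S\geq U^{\boxtimes q}$. Hence $R(S)\leq(2\rho^{|\mathcal S|})^q\asymprank(S)$. As $J$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}[Characterisation]\label{th:equiv}
Every sequence $\bH$ of $3$-uniform hypergraphs satisfies
$$\sigma_{\bH}\leq\sigma_{\bdisj}\leq\sigma+2\sqrt{\sigma-1}.$$
If $\bH$ folds, then also $\sigma\leq\sigma_{\bH}$. For every $\bH$ that folds, and in particular for $\bdisj$, the extended asymptotic rank conjecture is thus equivalent to $\sigma_{\bH}=1$.
\end{theorem}

\begin{proof}
Only the upper bound on $\sigma_{\bdisj}$ needs proof. Fix $h\geq2$ and $h'\geq1$. Take $s,D,L$ and $X^0,\dots,X^L$ from Lemma \ref{lem:crossing}. For each $X^\ell$ fix one core of each kind whose size obeys the corresponding bound of that lemma. Put $N_*=(L+1)\ee^{\gamma\sqrt{h+h'}}$, and note that $N_*\geq D$.

Let $t$ have format $s^n\times s^n\times s^n$. The array $\Delta$ with parameters $s^n$ and $D^n$ is the sum of the $(L+1)^n$ arrays
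$$X^w=X^{w_1}\boxtimes\cdots\boxtimes X^{w_n},\qquad w\in\{0,\dots,L\}^n .$$
If $\sum_\nu w_\nu\leq nL/2$, let $C_w$ be the Kronecker product of the cores of the first kind. Otherwise $\sum_\nu(L-w_\nu)\leq nL/2$, and we use the cores of the second kind. By concavity of the square root, in both cases the local dimensions of $C_w$ are $s^n$, $D^n$ and a number at most $N_*^n$. The tensor
$$S_w:=C_w\boxtimes\langle D^n,D^n,s^n\rangle$$
therefore has two local dimensions equal to $(sD^2)^n$, and the remaining one is at most $(sDN_*)^n$. Cutting the latter factor into blocks writes $S_w$ as a sum of at most $2(N_*/D)^n$ tensors whose local dimensions are all at most $(sD^2)^n$. By subadditivity,
$$\asymprank(S_w)\leq2\,(N_*/D)^n(sD^2)^{\sigma n}.$$
Moreover, $S_w$ is a Kronecker product of $n$ tensors $C\boxtimes\langle D,D,s\rangle$, where $C$ is one of the finitely many fixed cores. Lemma \ref{lem:uniform} and \eqref{eq:cores} now give, uniformly in $t$,
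$$\asymprank_{\bdisj}(t)\leq2^{o(n)}\Lambda^n,\qquad\Lambda:=(L+1)\,\frac{N_*}{D}\,\frac{(sD^2)^\sigma}{D^2}.$$
Any $d$ can be padded to a power of $s$ that is at most $sd$. Hence $\sigma_{\bdisj}\leq\ln\Lambda/\ln s$.

Finally, fix $\theta>0$, put $h'=\lceil\theta^2h\rceil$ and let $h\to\infty$. Then
$$\frac{\ln D}{\ln s}\to\theta,\qquad\frac{\ln N_*}{\ln s}\to\sqrt{1+\theta^2},\qquad\frac{\ln(L+1)}{\ln s}\to0 .$$
We conclude that
$$\sigma_{\bdisj}\leq\sigma+2\theta(\sigma-1)+\sqrt{1+\theta^2}-\theta\leq\sigma+2\theta(\sigma-1)+\frac1{2\theta}.$$
The infimum of the right hand side over $\theta>0$ is $\sigma+2\sqrt{\sigma-1}$.
\end{proof}

Theorem \ref{th:equiv} also limits the search for obstructions. Lower bounds should be easiest for disjoint edges, since the rank is largest there. Yet a bound $\asymprank_{\bdisj}(t_d)\geq d^{1+\varepsilon}$, for a fixed $\varepsilon>0$ and tensors $t_d$ of format $d\times d\times d$ with $d$ unbounded, would refute the extended asymptotic rank conjecture. This is so even if the tensors are not explicit.

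\paragraph{Lattice}
The triangular and kagome lattices of \cite{Chr} fold when the vertices of each edge are ordered by a proper three-colouring. The equivalence in Theorem \ref{th:equiv} therefore holds for both.

For a particular lattice, short cycles may give a better exponent than Theorem \ref{th:main}. In the triangular lattice with an edge on every second plaquette, colour the empty plaquettes with three colours so that each edge borders all three. A tensor of format $d\times d\times d$ is a restriction of two $d$-level EPR pairs placed along any two sides of its triangle. Choose the sides that border the first two colours. On a box-shaped patch these pairs fit into $2n/3+o(n)$ copies of $\langle d,d,d\rangle$, so $\sigma_{\bH}\leq2\omega/3$. This is Strassen's argument \cite{Str88}, and it needs edges that meet. Theorems \ref{th:cancel}, \ref{th:main} and \ref{th:thin} do not.

\section*{Conclusion}

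A unit tensor can be cancelled from a degeneration on every hypergraph, up to a constant factor in the asymptotic rank (Theorem \ref{th:cancel}). As a consequence, border rank overestimates every asymptotic hypergraph rank of a general $d\times d\times d$ tensor by a power of $d$ (Theorem \ref{th:main}). Our constants are large, and we do not improve the known bounds for the small example of \cite{CGJ}. It would be useful to know whether $\GHZ_r\geqdeg t\boxtimes\GHZ_m$ implies $\asymprank_{\bdisj}(t)\leq r/m$ with no loss (Open problem 1).

We have not determined the exponent $\sigma_{\bdisj}$. It lies between $\sigma$ and $1.73$, and it equals $1$ exactly when $\sigma$ does (Theorem \ref{th:equiv}). Are the two exponents equal (Open problem 2)? A stronger form of the question asks whether $\asymprank_{\bdisj}(t)\leq d^{o(1)}\asymprank(t)$ for each $d\times d\times d$ tensor (Open problem 3).

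For tensors of higher order we only sliced into $3$-tensors, which saves $0.27$ in the exponent for every $k$. We do not know whether the saving for disjoint edges can grow with $k$ (Open problem 4).

\end{document}
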